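# The Exact Price of Reducing Distribution Scenarios in Worst-Case CVaR, with Application to Long-Short Portfolio Management

Claude

*Autonomous unpublished manuscript*

This paper asks how well the worst-case CVaR over the mixtures of $l$ distribution scenarios can be reproduced, for all long-short portfolios at once, by $m$ freely designed distributions. Under a mild condition on the scenarios, pooling them into $m$ groups loses at most the factor $\lceil l/m\rceil$. We prove that this factor is exactly optimal when the number of assets is unrestricted. It cannot be improved by raising the confidence level to any fixed value, or by using any fixed spectral risk measure that satisfies a regularity condition, and this condition cannot be weakened. For centrally symmetric uncertainty sets of any dimension, such as symmetric boxes and uncut ellipsoids, the optimal factor is $l/2$ at confidence levels of at least $1/2$. For a single distribution, we show that the loss also occurs in the selected portfolios, and we determine how small the tail probability must be to avoid it on our extremal example.

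*Subject Classifications:* Finance, portfolio: conditional VaR, model aggregation; Programming, stochastic: robust optimization, scenario reduction.

## 1 Introduction

Conditional Value-at-Risk (CVaR) owes much of its use in portfolio management to the minimization formula of Rockafellar and Uryasev (2002). Zhu and Fukushima (2005) extended this formula to the worst-case CVaR over all mixtures of $l$ distribution scenarios, and over boxes and ellipsoids of discrete distributions. In their market data example, a robust model with three scenarios is compared with the nominal model obtained by pooling the three samples. This comparison raises a question. Could a better designed distribution, perhaps used at a higher confidence level, do the work of the whole uncertainty set? If one distribution is too few, what can be done with $m<l$?

There are reasons to expect a positive answer. For a single loss, Mao, Wang and Wu (2023) construct one aggregated distribution whose CVaR equals the worst-case CVaR. If all scenarios are point masses, the worst-case CVaR of every portfolio equals its CVaR at level $1-1/l$ under the pooled distribution. Moreover, CVaR is the support function of a convex set generated by the distribution (Molchanov and Turin 2020), and such sets approximate general convex bodies when the tail probability is small enough (Huang and Slomka 2017).

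Work on scenario reduction usually decreases the number of sample points (Rujeerapaiboon et al. 2022, Aigner et al. 2025). For deterministic nonnegative cost vectors, averaging within $m$ groups gives an $\lceil l/m\rceil$-approximation (Goerigk and Chassein 2016; Goerigk and Khosravi 2022, Corollary 7). Our upper bound adapts that argument. Lower bounds for deterministic scenarios do not settle our question, because each of our $m$ distributions may have arbitrarily many atoms.

The closest lower bound known to us comes from Banach space theory. Kwapień and Schütt (1989) proved an inequality which implies that embedding $\ell_\infty^l(\ell_1^l)$ into $L_1$ requires distortion of order $l$. Naor and Schechtman (2016) gave a metric version, and Eskenazis and Gordin (2026) proved reverse inequalities in $L_p$, $p\ge2$. Symmetrized CVaR at level $\gamma\ge1/2$ is equivalent to an $L_1$ norm within the factor $1/(1-\gamma)$. The Kwapień–Schütt inequality therefore gives a lower bound of order $(1-\gamma)l$ for a single distribution. This bound says nothing once the level is raised to $1-1/l$.

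In this paper we remove the factor $1-\gamma$, find the exact constant, and treat every $m$. For $\gamma\ge1/2$, an explicit model with $O(\epsilon^{-3}l^3\ln(l/(1-\gamma)))$ assets forces the factor $(1-\epsilon)\lceil l/m\rceil$ over long-short portfolios. In particular, saving even one scenario can cost a factor arbitrarily close to 2. The proof combines an inequality of Kwapień–Schütt type for spectral risk measures, whose constant tends to one, with Tverberg's theorem applied to distributions. To our knowledge, the question has not been considered before.

Section 2 formulates the problem and proves the matching bounds. Section 3 studies the consequences for portfolio selection and for the choice of confidence level and risk measure. Section 4 lists the questions that remain open.

## 2 Approximation of Worst-Case CVaR

Let $\boldsymbol y\in\mathcal R^n$ be the returns of $n$ risky assets and $\boldsymbol x\in\mathcal R^n$ the positions, so that the loss is $f(\boldsymbol x,\boldsymbol y)=-\boldsymbol x^T\boldsymbol y$. Short positions are allowed, and the balance is held in cash with zero return. All distributions have finite first moments.

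For an integrable loss $U$ and $t\in(0,1]$, let $T_t(U)$ be its CVaR at level $1-t$, that is, the average of its quantiles above that level. We use the standard formulas

$$T_t(U)=\inf_{\alpha}\Big\{\alpha+\tfrac1t\mathrm E[U-\alpha]^+\Big\}=\max\Big\{\tfrac1t\mathrm E[aU]:\ 0\le a\le1,\ \mathrm Ea=t\Big\}.\tag{1}$$

A *spectral risk measure* (Acerbi 2002) is an average $\rho=\int T_t\,\mu(dt)$, where $\mu$ is a probability measure on $(0,1]$. It is monotone, sublinear and translation equivariant. By the first formula in (1), it is concave in the distribution of $U$. For $U\ge0$,

$$\rho(U)=\int_0^\infty g(\Pr\{U>z\})\,dz,\qquad g(p)\triangleq\int\min\{p/t,1\}\,\mu(dt).\tag{2}$$

We write $\rho_Q(\boldsymbol x)$ for the risk of $f(\boldsymbol x,\boldsymbol y)$ when $\boldsymbol y$ has distribution $Q$.

Fix $\beta\in(0,1)$ and scenarios $P^1,\dots,P^l$ with $l\ge2$. Let $\Lambda$ be the unit simplex in $\mathcal R^l$ and $\mathscr P_M\triangleq\{\sum_j\lambda_jP^j:\boldsymbol\lambda\in\Lambda\}$. The worst-case CVaR, $\mathrm{WCVaR}_\beta(\boldsymbol x)$, is the supremum of $\mathrm{CVaR}_\beta(\boldsymbol x)$ over $\mathscr P_M$.

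**Definition 1** *A surrogate is a pair $(\mathscr Q,\rho)$, where $\mathscr Q$ is a nonempty convex set of distributions on $\mathcal R^n$ and $\rho$ is a spectral risk measure. Put $F(\boldsymbol x)\triangleq\sup_{Q\in\mathscr Q}\rho_Q(\boldsymbol x)$. The surrogate has factor $D\ge1$ if, for some $c>0$,*

$$D^{-1}\,\mathrm{WCVaR}_\beta(\boldsymbol x)\le cF(\boldsymbol x)\le\mathrm{WCVaR}_\beta(\boldsymbol x),\qquad\forall\boldsymbol x\in\mathcal R^n.\tag{3}$$

Under (3), a minimizer of $F$ over any feasible set is within the factor $D$ of the robust optimum. The members of $\mathscr Q$ need not belong to $\mathscr P_M$ or have the same support or means as the scenarios.

We measure the size of $\mathscr Q$ in two ways. Its *rank* is its affine dimension, as a set of measures, plus one. The mixtures of $m$ distributions thus form a set of rank at most $m$. We call $\mathscr Q$ *$\kappa$-dominated* if some $Q^0\in\mathscr Q$ satisfies $Q\le\kappa Q^0$ for all $Q\in\mathscr Q$.

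Let $h(p)$ be the risk of a loss that equals $1$ and $-1$ with probability $p/2$ each and is zero otherwise:

$$h(p)=g(p/2)+g(1-p/2)-1=\int\frac{\min\{p/2,\,t,\,1-t\}}{t}\,\mu(dt).\tag{4}$$

**Definition 2** *For $K\ge2$, the measure $\rho$ is $K$-regular if $h(p/K)\le h(p)/2$ for all $p\in(0,1]$. It is regular if it is $K$-regular for some $K$.*

By (4), $\mathrm{CVaR}_\gamma$ with $0<\gamma<1$ is $K$-regular for $K=1/\min\{\gamma,1-\gamma\}$. Every finite convex combination of CVaRs and the expectation is also regular.

We shall use two known results, due to Tverberg (1966) and McDiarmid (1989), respectively.

**Lemma 1** *(a) Any family of at least $(r-1)(d+1)+1$ points of $\mathcal R^d$, repetitions allowed, can be split into $r$ groups whose convex hulls have a common point.*

*(b) Let $\phi$ be a function of independent uniform signs that changes by at most $2c_k$ when the $k$-th sign is reversed. Then $\Pr\{\phi\ge\mathrm E\phi+s\}\le\exp(-s^2/(2\sum_kc_k^2))$ for $s>0$.*

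### 2.1 Upper Bounds by Pooling

A multiplicative guarantee requires nonnegative risks. For the upper bounds we assume

$$P^j\{f(\boldsymbol x,\boldsymbol y)\ge0\}\ge1-\beta,\qquad\forall\boldsymbol x\in\mathcal R^n,\quad j=1,\dots,l.\tag{A}$$

This says that no portfolio is profitable with probability greater than $\beta$. It holds, for example, for nondegenerate normal scenarios whose Sharpe ratios do not exceed the standard normal $\beta$-quantile. Condition (A) passes to mixtures and implies $\mathrm{CVaR}_\beta\ge0$.

**Proposition 1** *Assume (A), and let $\beta\le\gamma<1$ and $\rho=\mathrm{CVaR}_\gamma$. For each integer $1\le m\le l$, there is a surrogate with factor $\lceil l/m\rceil$ in which $\mathscr Q$ consists of the mixtures of $m$ distributions. For each $\kappa\in[1,l]$, there is a $\kappa$-dominated surrogate with factor $l/\kappa$.*

**Proof.** First let $\gamma=\beta$. Suppose that a convex set $\Lambda'\subseteq\Lambda$ contains, for every $\boldsymbol\lambda\in\Lambda$, a vector $\boldsymbol\nu\ge\boldsymbol\lambda/D$. Then $\boldsymbol\nu=\boldsymbol\lambda/D+(1-1/D)\boldsymbol\lambda'$ for some $\boldsymbol\lambda'\in\Lambda$. Since CVaR is concave and nonnegative on $\mathscr P_M$, the mixtures with weights in $\Lambda'$ satisfy (3) with $c=1$.

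For the first claim, split the indices into $m$ groups of size at most $\lceil l/m\rceil$. Let $\Lambda'$ consist of the weights that are constant on each group, and obtain $\boldsymbol\nu$ by averaging $\boldsymbol\lambda$ within groups.

For the second claim, let $\Lambda'=\{\boldsymbol\nu\in\Lambda:\nu_j\le\kappa/l\ \forall j\}$. The corresponding set is $\kappa$-dominated by the equal-weight mixture. The vector $\kappa\boldsymbol\lambda/l$ obeys these upper bounds and has sum at most one, so it can be increased to an element of $\Lambda'$.

For $\gamma>\beta$, replace each $Q$ by $\theta Q+(1-\theta)\delta_{\boldsymbol 0}$, where $\theta=(1-\gamma)/(1-\beta)$. This preserves the number of generating distributions and the domination. By (A), both the old $\mathrm{CVaR}_\beta$ and the new $\mathrm{CVaR}_\gamma$ can be computed from the positive part of the loss. By (2), they coincide. □

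### 2.2 An Inequality for Spectral Risk Measures

Define

$$\sigma(U)\triangleq\tfrac12\big(\rho(U)+\rho(-U)\big).$$

On the losses where it is finite, $\sigma$ is a seminorm that ignores additive constants. We write $\operatorname{med}U$ for a median of $U$.

**Lemma 2** *Suppose that $\mu$ is concentrated on $(0,1/2]$. Then, for $t\le1/2$,*

$$T_t([U-\operatorname{med}U]^+)=T_t(U)-\operatorname{med}U.\tag{5}$$

*Moreover, $|\operatorname{med}U-\mathrm EU|\le\sigma(U)$ and $\rho(|U-\mathrm EU|)\le3\sigma(U)$.*

**Proof.** The quantiles above level $1/2$ are at least $\operatorname{med}U$, which gives (5). Next,

$$|\operatorname{med}U-\mathrm EU|\le\mathrm E|U-\operatorname{med}U|=\tfrac12\big(T_{1/2}(U)+T_{1/2}(-U)\big)\le\sigma(U).$$

Applying (5) to $U$ and $-U$ gives $\rho(|U-\operatorname{med}U|)\le2\sigma(U)$, and the last claim follows. □

Let $\varepsilon_0$ and $\varepsilon_{jk}$ ($j\le l$, $k\le N$) be uniform signs, and let $k_1,\dots,k_l$ be uniform on $\{1,\dots,N\}$, all independent. We denote the average over these choices by $\mathrm{Av}$. Unless stated otherwise, $\mathrm E$, $\rho$ and $\sigma$ are evaluated with these choices held fixed. Throughout, put

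$$\eta\triangleq\left(\frac{l^2\ln(lK)}{N}\right)^{1/3}.\tag{6}$$

**Proposition 2** *Let $\rho$ be $K$-regular and $\eta\le1/8$. Let $X$ and $Y_{jk}$ ($j\le l$, $k\le N$) be integrable random variables with finite $\sigma$. Set*

$$S_j=\sum_{k=1}^N\varepsilon_{jk}Y_{jk},\qquad Z=\sum_{j=1}^l\varepsilon_{jk_j}Y_{jk_j},$$

*and let $M$ be the maximum of $\sigma(Z)$ over all signs and indices. Then*

$$\sigma(X)+\frac1N\sum_{j=1}^l\mathrm{Av}\,\rho(S_j)\le\mathrm{Av}\,\sigma(X+Z)+26\eta\,\big(\sigma(X)+M\big).\tag{7}$$

The comparison of row sums with sums that take one entry from each row, and the separation of large from small entries, go back to Kwapień and Schütt (1989). Step 3 below is a quantitative form of the Maurey–Khintchine inequality (Lindenstrauss and Tzafriri 1979, Theorem 1.d.6). The main point is Step 2. It joins the tails of all the rows into a single tail, at a cost that does not depend on the confidence level.

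**Proof.** *Step 1: Normalization.* Since $\mathrm{Av}\,\rho(S_j)=\mathrm{Av}\,\sigma(S_j)$, both (7) and $h$ depend on $\rho$ only through $\sigma$. The identity $tT_t(U)-(1-t)T_{1-t}(-U)=\mathrm EU$ shows that $\sigma$ is unchanged if the mass of $\mu$ at each $t>1/2$ is multiplied by $(1-t)/t$ and moved to $1-t$. If no mass remains, then $\sigma=0$ and (7) is trivial. Otherwise we renormalize, which multiplies $\sigma$ and $h$ by a constant.

We may thus assume that $\mu$ is concentrated on $(0,1/2]$. Then $h(p)=g(p/2)$, and regularity together with $l\ge2$ gives

$$g\big(p/(lK)\big)\le g(p)/2,\qquad 0\le p\le1.\tag{8}$$

Subtracting constants, we also assume $\mathrm EY_{jk}=0$ and $\operatorname{med}X=0$. Averaging $Z$ over the signs of the other rows shows that $\sigma(Y_{jk})\le M$. Put $\Gamma=\sigma(X)+M$ and $U=\varepsilon_0X+Z$. By symmetry and Lemma 2,

$$\mathrm{Av}\,\rho(U)=\mathrm{Av}\,\sigma(X+Z)\le\Gamma,\qquad|\operatorname{med}U|\le|\mathrm EX|+\sigma(U)\le2\Gamma.\tag{9}$$

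Let $q=\lceil l\ln(lK)/\eta^2\rceil$ and $\delta=lq/N$. Then $\delta\le\eta+\eta^3\le65\eta/64$, and in particular $q\le N$. Let $I_{jk}$ indicate the event that $|Y_{jk}|$ is among the $q$ largest of $|Y_{j1}|,\dots,|Y_{jN}|$, with ties broken by index. Then $S_j\le R_j+V_j$, where

$$R_j=\sum_kI_{jk}[\varepsilon_{jk}Y_{jk}]^+,\qquad V_j=\sum_k(1-I_{jk})\varepsilon_{jk}Y_{jk}.$$

*Step 2: The large entries.* Fix $t\le1/2$. For $j\ge1$, choose a maximizer $a_j$ in (1) for $R_j$ that depends only on the signs of row $j$. Let $\bar a_j$ be the corresponding choice when all these signs are reversed. Choose also a maximizer $a_0$ for $Z_0\triangleq\varepsilon_0X$ that depends only on $\varepsilon_0$. Since $\Pr\{Z_0\ge0\}\ge t$, we may take $a_0Z_0\ge0$. The numbers

$$\theta_{jk}=\min\big\{1,\ \mathrm E[(a_j+\bar a_j)I_{jk}]/t\big\}$$

satisfy $\sum_k\theta_{jk}\le2q$.

For $j\ge1$, abbreviate $\theta_j=\theta_{jk_j}$, $I_j=I_{jk_j}$, $Z_j=\varepsilon_{jk_j}Y_{jk_j}$ and $b_j=(1-\theta_j)(1-I_j)$. With $i$ ranging over $1,\dots,l$, define

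$$w_0=a_0\prod_ib_i,\qquad w_j=a_jI_j\mathbf 1_{\{Z_j>0\}}\prod_{i\ne j}b_i,\qquad w=\sum_{j=0}^lw_j.$$

The functions $w_j$ have disjoint supports, so $0\le w\le1$. Since $\mathrm E[a_jI_j]\le t\theta_j$,

$$\frac{\mathrm Ew}{t}\le\prod_i(1-\theta_i)+\sum_{j=1}^l\theta_j\prod_{i\ne j}(1-\theta_i)\le1.$$

Indeed, the middle expression is the probability of at most one success in independent trials with success probabilities $\theta_j$.

For fixed signs and a fixed sample point, the average of $b_i$ over $k_i$ is at least $1-3q/N$. Hence any product of distinct $b_i$ has average at least $1-3\delta$ over its indices. In particular,

$$\mathrm{Av}(t-\mathrm Ew)\le\mathrm{Av}(t-\mathrm Ew_0)\le3\delta t.\tag{10}$$

Reversing all signs of row $i$ leaves $b_i$ unchanged. It therefore leaves every $w_j$ with $j\neq i$ unchanged, while it changes the sign of $Z_i$. The same is true for $i=0$ when $\varepsilon_0$ is reversed. Thus $\mathrm{Av}\,\mathrm E[w_jZ_i]=0$ whenever $i\ne j$.

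For $j\geq1$, the average of $a_jI_j[Z_j]^+$ over $k_j$ is $a_jR_j/N$. It follows that

$$\mathrm{Av}\,\mathrm E[wU]=\sum_{j=0}^l\mathrm{Av}\,\mathrm E[w_jZ_j]\ge(1-3\delta)\,t\,\mathrm{Av}\Big[T_t(Z_0)+\frac1N\sum_{j=1}^lT_t(R_j)\Big].\tag{11}$$

On the other hand, $w$ can be increased to a function that is feasible in (1). By (5) and (9),

$$\mathrm E[wU]\le tT_t([U-\operatorname{med}U]^+)+(\operatorname{med}U)\,\mathrm Ew\le tT_t(U)+2\Gamma(t-\mathrm Ew).\tag{12}$$

Put $B=N^{-1}\sum_j\mathrm{Av}\,\rho(R_j)$. Combining (10)–(12), dividing by $t$ and integrating with respect to $\mu$, we obtain

$$(1-3\delta)\big(\sigma(X)+B\big)\le\mathrm{Av}\,\sigma(X+Z)+6\delta\Gamma.$$

Since $9\delta/(1-3\delta)\le15\eta$, (9) now yields

$$\sigma(X)+B\le\mathrm{Av}\,\sigma(X+Z)+15\eta\Gamma.\tag{13}$$

In particular, $B\le3\Gamma$.

*Step 3: The small entries.* Define

$$\xi_j^2=\sum_k(1-I_{jk})Y_{jk}^2,\qquad A_j=\sum_k|Y_{jk}|,\qquad C_j=\sum_kI_{jk}|Y_{jk}|=2\,\mathrm{Av}\,R_j,$$

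with $\xi_j\geq0$. Every entry with $I_{jk}=0$ has modulus at most $C_j/q$, so

$$\xi_j\le\sqrt{A_jC_j/q}\le\tfrac12\sqrt{l/q}\,\big(A_j/l+C_j\big).$$

Lemma 2 gives $\rho(A_j)\le3NM$, and convexity gives $\sum_j\rho(C_j)\le2NB\le6N\Gamma$. Hence

$$\sum_j\rho(\xi_j)\le\tfrac92\sqrt{l/q}\;N\Gamma.\tag{14}$$

Let $\widetilde V_j$ denote $V_j$ with the signs regarded as part of the sample space. Concavity in the distribution gives $\mathrm{Av}\,\rho(V_j)\le\rho(\widetilde V_j)$. Put $L=\sqrt{2\ln(lK)}$ and $E_i=\{\widetilde V_j>iL\xi_j\}$ for $i=0,1,\dots$

By Lemma 1(b), the conditional probability of $E_i$ given the $Y_{jk}$ is at most $(lK)^{-i^2}$. Thus (2) and (8) give $\rho(\xi_j\mathbf 1_{E_i})\le2^{-i^2}\rho(\xi_j)$. We also have $\widetilde V_j\le L\sum_{i\ge0}\xi_j\mathbf 1_{E_i}$, and this sum is finite because $|\widetilde V_j|\le\sqrt N\xi_j$. Therefore

$$\mathrm{Av}\,\rho(V_j)\le1.6\,L\,\rho(\xi_j).$$

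Together with (14) and $l\ln(lK)/q\le\eta^2$, this gives $N^{-1}\sum_j\mathrm{Av}\,\rho(V_j)\le11\eta\Gamma$. Adding (13) proves (7). □

### 2.3 Lower Bounds

Take $n=lN$ assets, indexed by pairs $(j,k)$, with unit vectors $\boldsymbol e_{jk}$. We regard row $j$ as a sector. Put $p_0=\min\{\beta,1-\beta\}$. In the *sector model*, scenario $P^j$ gives probability $p_0/N$ to each of the $2N$ points

$$\pm\frac{(1-\beta)N}{p_0}\,\boldsymbol e_{jk},\qquad k=1,\dots,N,$$

and the remaining probability to the origin.

Under the mixture with weights $\boldsymbol\lambda$, the loss is positive with probability at most $p_0$ and negative with probability at most $p_0$. Hence (A) holds, and the CVaR equals $\mathrm E[f]^+/(1-\beta)=\sum_j\lambda_j\sum_k|x_{jk}|$. It follows that

$$\mathrm{WCVaR}_\beta(\boldsymbol x)=\|\boldsymbol x\|\triangleq\max_j\sum_k|x_{jk}|.$$

We test a surrogate on the portfolios

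$$\boldsymbol u_j=\sum_k\varepsilon_{jk}\boldsymbol e_{jk},\qquad\boldsymbol v=\sum_j\varepsilon_{jk_j}\boldsymbol e_{jk_j},$$

for which $\|\boldsymbol u_j\|=N$ and $\|\boldsymbol v\|=1$. Define $s_j(Q)\triangleq N^{-1}\mathrm{Av}\,\rho_Q(\boldsymbol u_j)$. This function is concave in $Q$. It is nonnegative because $\rho_Q(\boldsymbol x)+\rho_Q(-\boldsymbol x)\ge0$.

**Theorem 1** *Let $\rho$ be $K$-regular and $\eta\le1/8$. Suppose that $(\mathscr Q,\rho)$ has factor $D$ for the sector model.*

*(i) If $\mathscr Q$ has rank at most $m\le l$, then*
$$D\ge\frac{\lceil l/m\rceil}{1+30\eta}.$$

*(ii) If $\mathscr Q$ is $\kappa$-dominated and $\mu$ is concentrated on $(0,1/2]$, then*
$$D\ge\frac{l/\kappa}{1+30\eta}.$$

**Proof.** After rescaling the returns in $\mathscr Q$, we have $\|\boldsymbol x\|/D\le F(\boldsymbol x)\le\|\boldsymbol x\|$. Each $\rho_Q$ is sublinear and bounded above by $\|\cdot\|$, so it is 1-Lipschitz for this norm. Proposition 2 with $X=0$ and $Y_{jk}=-y_{jk}$ gives

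$$\sum_{j=1}^ls_j(Q)\le1+26\eta,\qquad\forall Q\in\mathscr Q.\tag{15}$$

(i) Let $d\le m-1$ be the affine dimension of $\mathscr Q$. Being bounded in total variation, $\mathscr Q$ can be identified with a bounded convex subset of $\mathcal R^d$ of positive volume. For $d=0$, volume means counting measure.

We first find, for each sector $j$, a distribution $Q^j$ for which $s_j(Q^j)$ is at least about $1/D$. The volume argument is the one used by Blum and Kalai (1999) for universal portfolios. Put $\zeta=\eta/l$. For each choice of the signs of row $j$, pick $Q'\in\mathscr Q$ with $\rho_{Q'}(\boldsymbol u_j)\ge N(1/D-\zeta)$. By concavity, every $Q$ in $(1-\zeta)Q'+\zeta\mathscr Q$ satisfies

$$\rho_Q(\boldsymbol u_j)\ge(1-\zeta)N(1/D-\zeta)-\zeta N\ge N(1/D-3\zeta).\tag{16}$$

Each of these $2^N$ subsets occupies the fraction $\zeta^d$ of the volume of $\mathscr Q$. Hence some $Q^j\in\mathscr Q$ satisfies (16) for at least the fraction $\zeta^d$ of all sign choices. Reversing one sign changes $\rho_{Q^j}(\boldsymbol u_j)$ by at most 2. Lemma 1(b) therefore gives

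$$s_j(Q^j)\ge\frac1D-\Delta,\qquad\Delta\triangleq3\zeta+\sqrt{\frac{2(m-1)\ln(1/\zeta)}{N}}.\tag{17}$$

Let $r=\lceil l/m\rceil$. Since $r\le2l/m$, we have $r^2(m-1)\le l^2$. Also $\ln(1/\zeta)\le\ln(lK)\,(1+\ln(1/\eta))$. Using $\eta\le1/8$, we get

$$r\Delta\le3\eta+\sqrt{2\eta^3(1+\ln(1/\eta))}\le4\eta.$$

Now $l\ge(r-1)m+1$. By Lemma 1(a), the distributions $Q^1,\dots,Q^l$ split into $r$ groups whose convex hulls share a point $Q^*\in\mathscr Q$. For each group $G$, write $Q^*=\sum_{j\in G}\omega_jQ^j$ as a convex combination. Then $\sum_{j=1}^l\omega_j=r$. Since $s_j$ is concave and nonnegative, $s_j(Q^*)\ge\omega_js_j(Q^j)$. By (15) and (17),

$$\frac rD-4\eta\le\sum_{j=1}^ls_j(Q^*)\le1+26\eta,$$

which proves (i).

(ii) Let $\alpha$ be a median of $f(\boldsymbol x,\boldsymbol y)$ under $Q^0$. By (2) and the concavity of $g$, the risk of $[f-\alpha]^+$ under any $Q\in\mathscr Q$ is at most $\kappa$ times its risk under $Q^0$. With (5), this gives

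$$F(\boldsymbol x)\le\alpha+\kappa\big(\rho_{Q^0}(\boldsymbol x)-\alpha\big).$$

Adding the same inequality for $-\boldsymbol x$, with median $-\alpha$, we obtain

$$F(\boldsymbol x)+F(-\boldsymbol x)\le\kappa\big(\rho_{Q^0}(\boldsymbol x)+\rho_{Q^0}(-\boldsymbol x)\big).$$

Thus $s_j(Q^0)\ge1/(\kappa D)$ for every $j$, and (15) proves (ii). □

Letting $N\to\infty$ and using Proposition 1, we obtain the answer to our question.

**Corollary 1** *Fix $0<\beta\le\gamma<1$ and $1\le m\le l$. Consider all models with $l$ scenarios that satisfy (A), with any number of assets. The best factor that $\mathrm{CVaR}_\gamma$ surrogates of rank at most $m$ can guarantee is exactly $\lceil l/m\rceil$. If $\gamma\ge1/2$ and $1\le\kappa\le l$, the best factor that $\kappa$-dominated $\mathrm{CVaR}_\gamma$ surrogates can guarantee is exactly $l/\kappa$.*

**Remark 1** A set $\mathscr Q$ that is symmetric about $Q^0$ is 2-dominated, because $2Q^0-Q\ge0$. This covers the boxes of Zhu and Fukushima (2005) with symmetric bounds. It also covers their ellipsoids when the nonnegativity constraint is redundant, whatever the sample points and the scaling matrix.

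For $\gamma\ge\max\{\beta,1/2\}$, the best factor guaranteed by symmetric sets is exactly $l/2$. Indeed, the ball inscribed in $\Lambda$ has radius $1/\sqrt{l(l-1)}$ and contains, for every $j$, a point whose $j$-th coordinate is $2/l$. By convexity, it can serve as $\Lambda'$ in the proof of Proposition 1 with $D=l/2$.

## 3 Robust Portfolio Management with a Single Distribution

In this section the investor replaces the uncertainty set by one distribution $Q$, but remains free to choose the confidence level and the risk measure.

### 3.1 Quality of the Selected Portfolio

A model that misjudges risks might still select good portfolios. The next result shows that the guarantee $l$ of the pooled model is also optimal for decisions, even when the investor only divides her wealth between two long-short funds.

**Theorem 2** *Consider the sector model. Let $\rho$ be $K$-regular, let $35\sqrt\eta<1$, and let $Q$ be any distribution for which $\rho_Q$ is finite on $\mathcal R^n$. Then there are a line segment $\mathcal X$ and a minimizer $\hat{\boldsymbol x}$ of $\rho_Q$ over $\mathcal X$ such that*

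$$\mathrm{WCVaR}_\beta(\hat{\boldsymbol x})\ge(1-35\sqrt\eta)\;l\,\min_{\boldsymbol x\in\mathcal X}\mathrm{WCVaR}_\beta(\boldsymbol x)>0.$$

**Proof.** Write $\sigma_Q(\boldsymbol x)=(\rho_Q(\boldsymbol x)+\rho_Q(-\boldsymbol x))/2$, $s=\sum_js_j(Q)$ and $M=\max\sigma_Q(\boldsymbol v)$. Some realization $\boldsymbol u$ of some $\boldsymbol u_j$ satisfies $\sigma_Q(\boldsymbol u)\le Ns/l$. Put $\zeta=\sqrt{130\eta}<1/3$ and $c=(1+\zeta)N/l\le N$. We claim that some realization of $\boldsymbol v$ satisfies

$$\sigma_Q\big((1-\zeta)\boldsymbol u+\zeta c\boldsymbol v\big)\ge\sigma_Q(\boldsymbol u).\tag{18}$$

If $\zeta M>2s$, choose $\boldsymbol v$ with $\sigma_Q(\boldsymbol v)=M$. The left side of (18) is then at least $\zeta cM-\sigma_Q(\boldsymbol u)\ge\sigma_Q(\boldsymbol u)$.

If $\zeta M\le2s$, apply Proposition 2 with $X=-(1-\zeta)\boldsymbol u^T\boldsymbol y$ and $Y_{jk}=-\zeta cy_{jk}$. The average over $\boldsymbol v$ of the left side of (18) minus the right side is at least

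$$\zeta cs-\zeta\sigma_Q(\boldsymbol u)-26\eta\big(\sigma_Q(\boldsymbol u)+\zeta cM\big)\ge\frac{Ns}{l}\,(\zeta^2-130\eta)=0.$$

This proves the claim.

Replacing $(\boldsymbol u,\boldsymbol v)$ by $(-\boldsymbol u,-\boldsymbol v)$ if necessary, we obtain (18) with $\rho_Q$ in place of $\sigma_Q$. Let $\mathcal X$ be the segment from $\boldsymbol u$ to $c\boldsymbol v$. It does not contain the origin, because $l\geq2$. By convexity, $\rho_Q$ has a minimizer $\hat{\boldsymbol x}=(1-\theta)\boldsymbol u+\theta c\boldsymbol v$ on $\mathcal X$ with $\theta\le\zeta$. Then $\|\hat{\boldsymbol x}\|\ge(1-2\zeta)N$, whereas $\|c\boldsymbol v\|=(1+\zeta)N/l$. The ratio is at least $(1-3\zeta)l\ge(1-35\sqrt\eta)l$. □

### 3.2 Raising the Confidence Level

For a fixed number of assets, a sufficiently high confidence level does help. For the sector model, the trade-off can be determined up to absolute constants.

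**Theorem 3** *Let $0<t\le l^{-2}$. Let $D^*$ be the infimum of the factors attained for the sector model by $\mathrm{CVaR}_{1-t}$ of a single distribution. Then $\Phi/280\le D^*\le4\Phi$, where*

$$\Phi\triangleq\max\left\{1,\ \min\left\{l,\ \sqrt{\frac{N}{\ln(1/t)}}\right\}\right\}.$$

**Proof.** Put $K=1/t$ and $l'=\min\{l,\lfloor\sqrt{N/(768\ln(1/t))}\rfloor\}$. If $l'\le1$, then $\Phi\le56$ and the lower bound is trivial. Otherwise, restrict the portfolios to the first $l'$ sectors. Since $\ln(l'K)\le\frac32\ln(1/t)$, the restricted model has $\eta\le1/8$. Theorem 1 gives $D^*\ge l'/5\ge\Phi/280$.

For the upper bound, pooling the sector scenarios constructed for the level $1-t$ gives $D^*\le l$. As a second candidate, let $Q$ choose a sector uniformly, give its assets independent uniform returns $\pm1$, and give all other assets the return zero. The loss never exceeds $\|\boldsymbol x\|$, so neither does its CVaR.

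Let $d=\min\{N,\lfloor\log_2(1/(lt))\rfloor\}\ge1$. Split a sector $j$ that attains $\|\boldsymbol x\|$ into $d$ groups of size at most $2N/d$, and let $U_1,\dots,U_d$ be the losses on these groups. The function

$$a=\mathbf 1_{\{\text{sector }j\text{ is chosen}\}}\prod_{i=1}^d\frac{1+\operatorname{sgn}U_i}{2}$$

has mean $2^{-d}/l\ge t$. We use (1), the inequality $\mathrm E|\sum_kc_k\varepsilon_k|\ge(\sum_kc_k^2/2)^{1/2}$ of Szarek (1976), and the Cauchy–Schwarz inequality to obtain

$$\mathrm{CVaR}_{1-t}(\boldsymbol x)\ge\frac{\mathrm E[af]}{\mathrm Ea}=\sum_{i=1}^d\mathrm E\big[\,|U_i|\;\big|\;\text{sector }j\text{ is chosen}\big]\ge\frac12\sqrt{\frac dN}\,\|\boldsymbol x\|.$$

Thus $D^*\le2\sqrt{N/d}$. Since $d\ge\min\{N,\frac14\ln(1/t)\}$, we conclude that $D^*\le4\Phi$. □

In particular, a bounded factor for large $l$ requires a tail probability that is exponentially small in the size $N$ of a sector.

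### 3.3 Changing the Risk Measure

We finally show that regularity describes exactly the spectral risk measures for which the obstruction occurs.

**Proposition 3** *Suppose that $\rho$ is not regular and that $\mathrm{WCVaR}_\beta(\boldsymbol x)>0$ for all $\boldsymbol x\ne\boldsymbol 0$. Then, for every $D>1$, there is a finitely supported $Q$ such that $(\{Q\},\rho)$ has factor $D$.*

**Proof.** Since $\rho$ is not the expectation, $g(1/2)>1/2$. Concavity gives $g(p/2)\ge p\,g(1/2)$ and $g(1-p/2)\ge1-p/2$. By (4),

$$c_0\,g(p)\le h(p)\le g(p),\qquad c_0=\frac12-\frac1{4g(1/2)}>0.\tag{19}$$

If $\sup_pg(p/L)/g(p)<1$ for some $L>1$, then iteration and (19) would make $\rho$ regular. Hence this supremum equals one for every $L$.

Fix $\zeta\in(0,1/2)$. The function $\mathrm{WCVaR}_\beta$ is the support function of a convex body with the origin in its interior. An inscribed polytope gives $\phi(\boldsymbol x)=\max_{i\le J}\boldsymbol x^T\boldsymbol z_i$ with $(1-\zeta)\mathrm{WCVaR}_\beta\le\phi\le\mathrm{WCVaR}_\beta$. Choose $L>1$ such that $\phi(-\boldsymbol x)\le\zeta L\phi(\boldsymbol x)$ for all $\boldsymbol x$. Then choose $p$ with $g(p/(LJ))\ge(1-\zeta)g(p)$.

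Let $Q$ give probability $p/(LJ)$ to each point $-\boldsymbol z_i/g(p)$ and the rest to the origin. By (2), the loss $U$ of portfolio $\boldsymbol x$ satisfies

$$(1-\zeta)\phi(\boldsymbol x)\le\rho([U]^+)\le\phi(\boldsymbol x).$$

Since $\rho$ is an average of quantiles, $\rho(U)=\rho([U]^+)+\rho(\min\{U,0\})$. The last term is nonpositive. Because $g(p)\geq p$, it is at least

$$\mathrm E\min\{U,0\}\ge-\frac{p\,\phi(-\boldsymbol x)}{L\,g(p)}\ge-\zeta\phi(\boldsymbol x).$$

Thus $(1-2\zeta)\phi\le\rho_Q\le\phi$, and a sufficiently small $\zeta$ gives the result. □

**Remark 2** By (19), the power distortions $g(p)=p^\theta$, $0<\theta<1$, are regular. An example that is not regular is $g(p)=1/\sqrt{1+\tfrac12\ln(1/p)}$, which keeps substantial weight on extremely unlikely events.

## 4 Conclusions and Future Directions

This paper has determined the price of replacing $l$ distribution scenarios by $m$ in worst-case CVaR. For long-short portfolios, under condition (A) and with no bound on the number of assets, it is exactly $\lceil l/m\rceil$. Pooling attains this factor. No other choice of distributions, fixed confidence level or regular spectral risk measure has a better guarantee. In this worst-case sense, the pooled model against which Zhu and Fukushima compared their robust portfolios is the best nominal benchmark available.

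Our lower bounds use short positions and many assets, and the numerical constants have not been optimized. They do not settle the long-only problem, or the best factor for a prescribed number of assets. Theorem 2 treats a single distribution. We do not know whether the full factor $\lceil l/m\rceil$ must also appear in the portfolios selected from convex feasible sets when $m>1$.
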